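# BigSurvSGD with Ties: Smooth Rank-Based Updates on Strata of Size $s$ Have Optimal Bias Order $2s-2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large survival datasets usually record event times on a grid, so many times are tied. BigSurvSGD (Tarkhan and Simon, 2020) fits the Cox model by stochastic gradient descent on strata of $s$ patients, and its consistency was established for untied data. We determine how far this guarantee extends when the cumulative baseline hazard has jumps of size at most $h$. We take $s$ fixed, $h$ small, and the covariates bounded and nondegenerate. Consider any smooth update that uses only the covariates and ranks in a stratum and is sensitive to the coefficient at zero. Its worst-case asymptotic bias is at least of order $h^{2s-2}$. The bound rises to $h^2$ if the update equals the BigSurvSGD gradient on untied strata, and to $h$ for the Breslow and Efron rules. Conversely, for each $2\le k\le s$ we construct an update with bias $O(h^{2k-2})$, allowing independent censoring. One pass over $n$ patients then gives mean squared error $O(n^{-1}+h^{4k-4})$. For matched sets with one exposed patient and set-specific baselines, $k=s$ attains the minimax rate among all estimators.

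## 1 Introduction

The proportional hazards model (Cox, 1972) is the standard way to relate patient features to an event time. Its partial likelihood couples all patients, which makes stochastic gradient descent (SGD) difficult to apply. Tarkhan and Simon (2020) replace it by the expected partial likelihood of a random stratum of $s$ patients. They show that the true coefficient minimizes this objective for every $s\ge2$. Their method, BigSurvSGD, needs only the covariates and the order of events within each stratum. It never estimates the baseline hazard.

Their proof assumes that there are no ties, and their Section 3.1 treats ties as a routine extension. In large medical databases, however, times are recorded in days, months or visits. Any resulting bias stays fixed as the sample grows, so it matters most in the datasets for which the method was designed.

In this paper we show that no smooth, informative update of this kind removes the bias, and we find the best order that can be reached. Let $h$ bound the baseline hazard accumulated in one recording interval. If the BigSurvSGD gradient is kept on untied strata, the best order is $h^2$, however large $s$ is. The obstruction comes from risk sets with only two patients. If we omit risk sets with fewer than $k$ patients, the best order becomes exactly $h^{2k-2}$. Taking $k=s$ gives $h^{2s-2}$, and no other choice of smooth, informative rank-based loss improves on this.

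The construction compares two patients and uses the failures of $k-2$ others to measure the unknown size of the jump. Each additional patient gains two orders. The main difficulty is to make the correction smooth in the relative risks, because the defining equations lose rank when too many subset sums of the risks coincide.

Section 2 discusses earlier work. Section 3 states the lower bound and the construction. Section 4 gives a minimax result for matched sets, Section 5 gives a numerical example, and Section 6 concludes. The proofs are in Appendices A–D.

## 2 Related work

Zeng et al. (2024) proved root-$n$ consistency and asymptotic normality for the mini-batch Cox estimator. Like Tarkhan and Simon (2020), they work with continuous event times. The usual tie rules are those of Breslow (1974) and Efron (1977), which Hertz-Picciotto and Rockhill (1997) compared by simulation.

Our model is the grouped Cox model of Kalbfleisch and Prentice (1973). Prentice and Gloeckler (1978) fit it with one baseline parameter per interval, which is consistent when all patients share a baseline on a fixed finite grid. Baer (2026) studies efficient Cox estimation in the presence of ties. Our first lower bound concerns stratum updates that carry no baseline parameters, and does not apply to methods that estimate them. Tan (2020) gives exactly unbiased, baseline-free estimating functions for two other discrete models, with proportional hazard probabilities or proportional hazard odds. Neither model is the one obtained by rounding Cox event times. Our rule for $k=2$ is the average of those two estimating functions.

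A single jump of our model is a fixed-effects binary panel with a complementary log-log link. Chamberlain (2010) showed that identification in two-period binary panels with bounded covariates singles out the logistic link. Bonhomme (2012) and Davezies et al. (2023) construct exact moment conditions for certain panel models. Dhaene and Weidner (2023) construct approximate ones and consider their bias as the number of periods grows. We borrow the idea of approximate moment conditions, but fix the number of patients and expand in the jump size. For one exposed patient, our explicit formulas reduce to classical Padé approximants of a power function. The counting argument in Appendix B is an elementary inverse theorem for subset sums, in the spirit of Nathanson (1995).

To our knowledge, the following results are new:

- We prove the lower bound $h^{2s-2}$ for all smooth, informative rank-based updates, and the lower bound $h^2$ for all smooth tie rules for the original BigSurvSGD gradient.
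- We construct smooth tie corrections of every order $2k-2$, with closed forms for orders 2, 4 and 6.
- We find the minimax rate, jointly in $n$ and small $h$, for matched sets with one exposed patient.

## 3 Methodology

### 3.1 The Cox model with ties

A patient has covariates $X\in\mathbb R^p$ and a recorded event time $T$ with

$$P(T>t\mid X=x)=\exp\{-e^{x^\top\beta^*}\Lambda(t)\}.\tag{1}$$

Let $\mathcal L_h$ be the class of finite, nondecreasing, right-continuous $\Lambda$ with $\Lambda(0)=0$, $\Lambda(\infty)=\infty$, and all jumps at most $h$. Rounding a continuous Cox event time up to a grid gives (1) with the same $\beta^*$. At a jump of size $u$, a patient at risk with relative risk $r$ fails with probability $1-e^{-ru}$.

With a censoring time $C$, we observe $Y=\min(T,C)$ and $\delta=1\{T\le C\}$. In a stratum $\mathcal D^{(s)}$ of $s$ patients, let $R_t=\{i:Y_i\ge t\}$ be the risk set and let $D_t$ be the set of observed failures at $t$. For a vector $r$ and an index set $B$, write $r_B=\sum_{i\in B}r_i$. Matrix norms are operator norms.

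### 3.2 Stratum update rules

A **rule** is a measurable function $\psi(\beta;\mathcal D^{(s)})\in\mathbb R^p$ that depends on the stratum only through its covariates, its event indicators, and the ordering of its times, including ties. It is **$L$-regular** if it is twice continuously differentiable in $\beta$, and it and its first two derivatives have norm at most $L$ for $\|\beta\|\le1$. It is **regular** if this holds for some $L$. With bounded covariates, the BigSurvSGD gradient with the Breslow or Efron rule is regular.

SGD based on $\psi$ seeks a zero of the mean update $\Psi(\beta)=E\psi(\beta;\mathcal D^{(s)})$, as does the associated U-statistic estimator. We define the **bias** as the distance from $\beta^*$ to the set of zeros of $\Psi$, and take it to be infinite if there are none.

To describe how a rule uses the data, take i.i.d. uncensored patients with $\beta^*=0$ and $\Lambda(t)=t$. Put $M_i(t)=1\{T_i\le t\}-\min(T_i,t)$. Appendix A shows that there are matrices $W_d$ such that

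$$W(t):=\frac{d}{dt}E\Big[\psi(0;\mathcal D^{(s)})\sum_{i=1}^sX_i^\top M_i(t)\Big]=\sum_{d=1}^sW_de^{-dt}.\tag{2}$$

Thus $W(t)$ is the response of the rule to a small covariate effect acting at time $t$. It depends only on the values of $\psi$ on untied strata.

Since $\sum_iX_iM_i(\infty)$ is the score for $\beta^*$ at zero,

$$J:=\frac{\partial}{\partial\beta^*}E_{\beta^*}\psi(0;\mathcal D^{(s)})\Big|_{\beta^*=0}=\sum_{d=1}^s W_d/d.$$

We call the rule **informative** if $J\ne0$. For the negative gradient of a loss that is Fisher consistent without ties, $J$ is the population Hessian at zero.

As an example, suppose that on untied strata $\psi$ is the sum of the partial-likelihood score terms with $|R_t|\ge k$. The original BigSurvSGD gradient is the case $k=2$. Let $\Sigma=\operatorname{Cov}(X)$. The covariance formula for counting-process martingales gives

$$W(t)=\Sigma\,E[(N-1)1\{N\ge k\}],\qquad N\sim\operatorname{Binomial}(s,e^{-t}).$$

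In particular,

$$W_k=(k-1)\binom sk\Sigma.\tag{3}$$

### 3.3 A lower bound on the bias

**Theorem 1.** *Let $2\le k\le s$, $L\ge1$ and $\kappa>0$. There is $c>0$, depending only on $s,L,\kappa$, with the following property. Suppose that patients are i.i.d. and uncensored, with $\|X\|\le L$. Let $\psi$ be an $L$-regular rule with $\max_{d\le k}\|W_d\|\ge\kappa$. Whenever $0<\epsilon\le c$ and $0<h\le c\epsilon$, there are $\|\beta^*\|\le\epsilon$ and a purely discrete $\Lambda\in\mathcal L_h$ for which the bias is at least*

$$c\,\epsilon\,h^{2k-2}.$$

The constant is uniform over rules. The rule may therefore be tuned to $h$, to the sample size, and to the covariate distribution.

**Corollary 1.** *Suppose that patients are i.i.d. and uncensored, with bounded covariates and $\Sigma\ne0$. For each rule below and all sufficiently small $h$, the supremum of the bias over $\|\beta^*\|\le1$ and $\Lambda\in\mathcal L_h$ is at least a positive constant times:*

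1. *$h^{2s-2}$, for any informative regular rule;*
2. *$h^2$, for any regular rule that equals the BigSurvSGD gradient on untied strata;*
3. *$h$, for BigSurvSGD with the Breslow or Efron rule.*

In particular, no informative regular rule is Fisher consistent throughout model (1).

### 3.4 Tie corrections of order $2k-2$

The construction rests on a contrast between two patients that also uses the outcomes of $k-2$ others.

**Lemma 1.** *For every $k\ge2$ there are functions $\rho_k(r;D)$, indexed by $D\subseteq\{1,\dots,k\}$ and infinitely differentiable in $r\in(0,\infty)^k$, with the following properties.*

1. *$\rho_k(r;\{1\})=1/r_1$ and $\rho_k(r;\{2\})=-1/r_2$. The value is zero on the empty set and on all other singletons.*
2. *If each $i$ belongs to $D$ independently with probability $1-e^{-r_iu}$, then $E\rho_k(r;D)=O(u^{2k-1})$ as $u\to0$, uniformly for $r$ in compact sets.*

Put $r_i=e^{x_i^\top\beta}$. Given a risk set $R$ with $|R|\ge k$ and $i<j$ in $R$, list $i$, then $j$, then the $k-2$ other members of $R$ with the smallest labels. Let $\rho_k^{ij}$ be $\rho_k$ evaluated at the risks and failures of these $k$ patients. Our rule is

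$$\psi_k(\beta;\mathcal D^{(s)})=\sum_{\substack{t:\ D_t\ne\emptyset\\|R_t|\ge k}}\ \frac1{r_{R_t}}\sum_{\substack{i<j\\ i,j\in R_t}}r_ir_j(x_i-x_j)\rho_k^{ij}.\tag{4}$$

If $D_t=\{i\}$, the term at $t$ equals $x_i-\bar x_{R_t}(\beta)$, where $\bar x_R(\beta)=\sum_{j\in R}r_jx_j/r_R$. This is the usual partial-likelihood score term. Thus (4) makes only two changes to BigSurvSGD: it omits small risk sets, and it specifies the treatment of ties. It is an estimating function, and we do not claim that it is the gradient of a loss.

#### 3.4.1 Pairs, triples and quadruples

Let $d_i=1\{i\in D\}$, $a_i=d_i/r_i$ and $b_i=1-d_i/2$. We may take

$$\begin{aligned}
\rho_2&=a_1b_2-a_2b_1,\\
\rho_3&=\rho_2b_3+\frac{r_1^2-r_2^2}{12}\,a_1a_2a_3,\\
\rho_4&=\rho_3b_4+\frac{r_1^2+r_2^2-5r_3^2}{60}\,\rho_2a_3a_4.
\end{aligned}\tag{5}$$

Property 1 is immediate. For property 2, set

$$\sigma_i=\frac{Ea_i}{Eb_i}=\frac2{r_i}\tanh\frac{r_iu}2=u-\frac{r_i^2u^3}{12}+\frac{r_i^4u^5}{120}+O(u^7).$$

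After division by $\prod_{i\le k}Eb_i$, the means of $\rho_2$ and $\rho_3$ are

$$\sigma_1-\sigma_2=-\frac{r_1^2-r_2^2}{12}u^3+O(u^5)$$

and

$$\sigma_1-\sigma_2+\frac{r_1^2-r_2^2}{12}\sigma_1\sigma_2\sigma_3=\frac{(r_1^2-r_2^2)(r_1^2+r_2^2-5r_3^2)}{720}u^5+O(u^7).$$

The last term of $\rho_4$ cancels this $u^5$ term and leaves $O(u^7)$. Appendix B proves Lemma 1 for every $k$.

#### 3.4.2 Optimization with SGD

Suppose that we have $n_s=n/s$ independent strata. Their distributions may differ, and each may have its own baseline in $\mathcal L_h$. We assume the following in every stratum.

**Condition 1:** $\|x_i\|\le L$ and $\|\beta^*\|\le L$.

**Condition 2:** $E\sum_{i<j}(x_i-x_j)(x_i-x_j)^\top\succeq\kappa I$.

**Condition 3:** Given the covariates, the $2s$ event and censoring times are independent, and the event times follow (1). For some $\tau$, we have $\Lambda(\tau)\ge\kappa$ and $P(C_i\ge\tau\mid x_1,\dots,x_s)\ge\kappa$ for every $i$.

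Let $\Pi$ be projection onto $\mathcal B=\{\beta:\|\beta\|\le2L\}$. Starting from $\hat\beta(0)=0$, iterate

$$\hat\beta(m)=\Pi\Big\{\hat\beta(m-1)+\frac{\gamma}{m+1}\,\psi_k\big(\hat\beta(m-1);\mathcal D_m^{(s)}\big)\Big\}.\tag{6}$$

**Theorem 2.** *Let $2\le k\le s$ and assume Conditions 1–3. There are $h_0,\gamma_0,C>0$, depending only on $s,L,\kappa$ and the choice of $\rho_k$, such that the following hold for $h\le h_0$.*

1. *In each stratum, the mean of $\psi_k$ has exactly one zero in $\mathcal B$. This zero is within $Ch^{2k-2}$ of $\beta^*$.*
2. *For $\gamma\ge\gamma_0$,*
$$E\|\hat\beta(n_s)-\beta^*\|^2\le C\gamma^2\big(n^{-1}+h^{4k-4}\big).$$

By (3) and Theorem 1, no regular rule that agrees with $\psi_k$ on untied strata has a better worst-case order. By Corollary 1, $\psi_s$ has the best order among all informative regular rules.

The computation is linear in $n$, and the root-$n$ rate is retained whenever $h=O(n^{-1/(4k-4)})$. For $k=4$ this permits $h=O(n^{-1/12})$. The Breslow and Efron rules need $h=O(n^{-1/2})$ for their worst-case bias to be $O(n^{-1/2})$.

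Omitting small risk sets need not cost much information. For i.i.d. patients at $\beta^*=0$, without ties or censoring, both $J$ and the variance of $\psi_k$ equal $\Sigma\sum_{j=k}^s(1-1/j)$. With $s=20$, the choice $k=4$ retains about 93% of the information per stratum.

## 4 Optimality among all estimators for matched sets

Theorem 1 concerns rules of the form used by BigSurvSGD. When each stratum has its own baseline, the same exponent also limits arbitrary estimators.

**Theorem 3.** *Fix $s\ge2$ and $p=1$. Suppose that $n/s$ independent uncensored strata each have covariates $(1,0,\dots,0)$, and that stratum $m$ has an unknown baseline $\Lambda_m\in\mathcal L_h$. There are $c,C,h_0>0$, depending only on $s$, such that for $h\le h_0$,*

$$c\big(n^{-1}+h^{4s-4}\big)\le\inf_{\hat\beta}\ \sup_{|\beta^*|\le1,\ (\Lambda_m)}E(\hat\beta-\beta^*)^2\le C\big(n^{-1}+h^{4s-4}\big).$$

*The infimum is over all estimators, including those that use the recorded times and know $h$.*

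In this design, uniform root-$n$ estimation is therefore possible exactly when $h=O(n^{-1/(4s-4)})$, and a single pass of (6) achieves it.

## 5 Numerical illustration

Consider the design of Section 4 with hazard ratio $\theta=e^{\beta^*}$ and a purely discrete baseline whose jumps all equal $h$. For pairs, the Breslow and Efron rules both target the hazard ratio $(1-e^{-\theta h})/(1-e^{-h})$.

Put $t_0=\tanh(h/2)$ and $t_1=\tanh(\theta h/2)$. By (5), the target $\vartheta$ of $\psi_s$ for $s=2,3,4$ is found by equating $t_1/t_0$ to, respectively,

$$\vartheta,\qquad\frac{\vartheta}{1+(\vartheta^2-1)t_0^2/3},\qquad\frac{\vartheta}{1+\dfrac{(\vartheta^2-1)t_0^2}{3+(\vartheta^2-4)t_0^2/5}}.$$

These are the first convergents of the classical continued fraction for $\tanh(\vartheta z)/\tanh z$. Table 1 evaluates the root nearest to the truth.

**Table 1.** Population error $\vartheta-\theta$ for $\theta=4$.

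| Rule | $h=0.2$ | $h=0.1$ |
|---|---|---|
| Breslow or Efron, $s=2$ | $-0.96$ | $-0.54$ |
| $\psi_2$, $s=2$ | $-0.19$ | $-0.049$ |
| $\psi_3$, $s=3$ | $1.7\times10^{-3}$ | $1.0\times10^{-4}$ |
| $\psi_4$, $s=4$ | $-3.3\times10^{-6}$ | $-5.0\times10^{-8}$ |

## 6 Conclusion

Without ties, the stratum size in BigSurvSGD does not affect the target under a correct Cox model. With ties, it determines how close a smooth rank-based update can bring that target to the truth. The optimal worst-case order is $h^{2s-2}$, and the original gradient cannot be corrected beyond $h^2$.

Our results are for fixed $s$ and small $h$, and we have not tracked how the constants grow with $s$. For $k\ge5$ we prove existence of the correction without giving a closed form. Whether a convex loss can attain the optimal order for every $s$ remains open.

# Appendix

## A Proof of the lower bound

In this appendix, $C$ denotes constants depending only on $s$ and $L$. Fix unit vectors $v,v'$. For $|\epsilon|\le1$, put

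$$z_i=v^\top X_i,\qquad r_i=e^{\epsilon z_i},\qquad\phi_\epsilon=v'^\top\psi(\epsilon v;\cdot).$$

Given the covariates, draw independent exponential times with rates $r_i$. For a finite family $\mathcal C$ of disjoint intervals $(a,b]$, round each time that falls in one of them up to its right endpoint. The rounded times follow (1) with $\beta^*=\epsilon v$, and the jumps of the baseline are the lengths of the intervals. Let $m_\epsilon(\mathcal C)$ be the mean of $\phi_\epsilon$ on the rounded data. The effect of rounding one interval is

$$F_\epsilon(t,u)=m_\epsilon(\{(t,t+u]\})-m_\epsilon(\emptyset).$$

We show that $F_\epsilon$ has a non-negligible Taylor coefficient in $u$ of order below $2k$. We then accumulate this effect over about $1/h$ intervals.

***Claim 1:*** *There are coefficients $c_{A,B}(\epsilon,X)$, bounded by $C$ together with their first two $\epsilon$-derivatives, such that*

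$$F_\epsilon(t,u)=E\sum_{B\subseteq A\subseteq\{1,\dots,s\}}c_{A,B}(\epsilon,X)e^{-r_At-r_Bu},\tag{A.1}$$

$$v'^\top W(t)v=-E\sum_{B\subseteq A}c_{A,B}(0,X)\,z_B\,e^{-|A|t}.\tag{A.2}$$

*Proof.* Condition on the covariates. A history $H=(i_1,\dots,i_l)$ lists, in order, the patients who fail by time $t$. Let $A_0\supset\dots\supset A_l=R$ be its successive risk sets. Convolution of the exponential holding times gives its probability:

$$P_t(H)=r_{i_1}\cdots r_{i_l}\sum_{a=0}^l\frac{e^{-r_{A_a}t}}{\prod_{a'\ne a}(r_{A_{a'}}-r_{A_a})}.$$

The sets are nested, so each factor in a denominator has absolute value at least $e^{-L}$.

For $B\subseteq R$, let $V(H,B)$ be the conditional mean of $\phi_\epsilon$ when $H$ occurs, the patients in $R\setminus B$ then fail together, and those in $B$ fail afterwards in continuous time. By memorylessness, $V(H,B)$ does not depend on $t$ or $u$. It is a finite average of values of $\phi_\epsilon$, with weights that are products of ratios $r_i/r_A$. Define

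$$Q_H(y)=\sum_{B\subseteq R}V(H,B)\prod_{i\in B}y_i\prod_{i\in R\setminus B}(1-y_i)=\sum_{B\subseteq R}q_{H,B}\prod_{i\in B}y_i.$$

The conditional mean after rounding $(t,t+u]$ is $\sum_HP_t(H)Q_H(y)$ with $y_i=e^{-r_iu}$. Expanding this gives (A.1) and the bounds on the coefficients. The subtracted unrounded mean is absorbed into $c_{\emptyset,\emptyset}$.

Now take $\epsilon=0$ and no rounding. Two failures in $(t,t+u]$ have probability $O(u^2)$. Hence, for $i\in R$,

$$\begin{aligned}
E[\phi_0\{M_i(t+u)-M_i(t)\}\mid X,H]&=u\{V(H,R\setminus\{i\})-V(H,R)\}+O(u^2)\\
&=-u\sum_{B\ni i}q_{H,B}+O(u^2).
\end{aligned}$$

For $i\notin R$ the increment is zero. Multiplying by $z_i$, summing and averaging proves (A.2). Since $z_\emptyset=0$, it also proves (2). $\square$

Choose $v,v'$ so that $|v'^\top W_dv|\ge\kappa$ for some $d\le k$. By (A.1), uniformly for $|\epsilon|\le1$ and $t,u\in[0,1]$,

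$$F_\epsilon(t,u)=\sum_{j=0}^{2k-1}f_j(\epsilon,t)u^j+O(u^{2k}),\qquad|\partial_\epsilon^2f_j|\le C.\tag{A.3}$$

***Claim 2:*** *There is $c_1>0$, depending only on $s$, such that*

$$\sum_{j=0}^{2k-1}\int_0^1|\partial_\epsilon f_j(0,t)|\,dt\ge c_1\kappa.\tag{A.4}$$

*Proof.* Differentiate (A.1) and group the terms by $|A|=d$ and $|B|=l$:

$$\partial_\epsilon F_\epsilon(t,u)\big|_{\epsilon=0}=\sum_{d=0}^se^{-dt}\sum_{l=0}^de^{-lu}(U_{dl}-tG_{dl}-uK_{dl}).$$

Here $G_{dl}=E\sum c_{A,B}z_A$ and $K_{dl}=E\sum c_{A,B}z_B$, with sums over sets of those sizes. Since $B\subseteq A$,

$$K_{d0}=0,\qquad K_{dd}=G_{dd}.\tag{A.5}$$

By (A.2), $v'^\top W_dv=-\sum_lK_{dl}$.

The left side of (A.4) is a seminorm on the finite-dimensional space of arrays $(U,G,K)$ satisfying (A.5). A linear functional that vanishes on the kernel of such a seminorm is bounded by a constant times it. It therefore suffices to show that, if the seminorm is zero, then $K_{dl}=0$ for $1\le d\le k$.

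Suppose that it is zero. The functions $e^{-dt}$ and $te^{-dt}$ are linearly independent, so for each $d$ both

$$\sum_{l=0}^dG_{dl}e^{-lu}\qquad\text{and}\qquad\sum_{l=0}^d(U_{dl}-uK_{dl})e^{-lu}$$

are $O(u^{2k})$. Let $1\le d\le k$. The first function solves a homogeneous linear differential equation with constant coefficients of order $d+1\le2k$. Its initial data vanish, so it is zero. Thus $K_{dd}=G_{dd}=0$.

The second function now lies in the span of $e^{-lu}$ for $0\le l\le d$ and $ue^{-lu}$ for $1\le l\le d-1$. It solves such an equation of order $2d\le2k$, so it too is zero. Hence every $K_{dl}$ is zero. $\square$

Let $\Delta_\epsilon$ be the supremum of $|m_\epsilon(\mathcal C)|$ over finite families of intervals of length at most $h$.

***Claim 3:*** *For $0<u\le h\le1$, we have $\int_0^1|F_\epsilon(t,u)|\,dt\le s^2h\Delta_\epsilon$.*

*Proof.* Fix $t_0\in[0,h)$. The intervals $(t_0+lh,t_0+lh+u]$, for integers $l\ge0$ with $t_0+lh\le1$, are disjoint. Take any set $S$ of these indices. Round each interval in $S$ independently with probability $q$, and let $P(q)$ be the resulting mean of $\phi_\epsilon$.

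For given exponential times, only intervals containing at least two of them affect the recorded ordering. There are at most $s/2$ such intervals. Hence $P$ is a polynomial of degree at most $s/2$. Moreover,

$$\max_{[0,1]}|P|\le\Delta_\epsilon,\qquad P'(0)=\sum_{l\in S}F_\epsilon(t_0+lh,u).$$

Markov's polynomial inequality states that $\max_{[0,1]}|P'|\le2N^2\max_{[0,1]}|P|$ for degree at most $N$. Apply it with $S$ the indices of the positive terms, and then of the negative terms. This gives $\sum_l|F_\epsilon(t_0+lh,u)|\le s^2\Delta_\epsilon$. Integrate over $t_0$. $\square$

**Proof of Theorem 1.** Evaluate (A.3) at $u=lh/(2k)$, $l=1,\dots,2k$, and invert the resulting fixed Vandermonde matrix. Claim 3 gives

$$h^j\int_0^1|f_j(\epsilon,t)|\,dt\le C(h\Delta_\epsilon+h^{2k}),\qquad 0\le j\le2k-1.$$

The same holds at $\epsilon=0$. Taylor's formula in $\epsilon$ and Claim 2 now give

$$c_1\kappa\epsilon-C\epsilon^2\le\sum_j\int_0^1|f_j(\epsilon,t)-f_j(0,t)|\,dt\le C\{(\Delta_0+\Delta_\epsilon)h^{2-2k}+h\}.$$

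If $\epsilon$ and $h/\epsilon$ are small enough, then $\max(\Delta_0,\Delta_\epsilon)\ge c_2\epsilon h^{2k-2}$, with $c_2>0$ depending only on $s,L,\kappa$.

Choose $\beta^*\in\{0,\epsilon v\}$ and a family attaining at least half of this bound. Round the rest of the time axis to a grid of mesh $\eta$. This changes the ordering with probability $O(\eta)$. For small $\eta$ we obtain a purely discrete baseline in $\mathcal L_h$ with $\|\Psi(\beta^*)\|\ge c_2\epsilon h^{2k-2}/4$.

The function $\Psi$ is $L$-Lipschitz on the unit ball, so any zero there is at distance at least $\|\Psi(\beta^*)\|/L$ from $\beta^*$. Any zero outside is at distance at least $1-\epsilon$. $\square$

**Proof of Corollary 1.** If $J\ne0$, some $W_d$ is nonzero, so part 1 is Theorem 1 with $k=s$. Part 2 follows from (3) with $k=2$.

For part 3, take $v'=v$ with $v^\top\Sigma v>0$. At a tied time, Breslow's score is $\sum_{i\in D}x_i-|D|\bar x_R$. Efron's score replaces the $l$th copy of $\bar x_R$, for $0\le l<|D|$, by the mean in which the weights of members of $D$ are multiplied by $1-l/|D|$.

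Failures outside $(t,t+u]$ contribute martingale increments with mean zero. Therefore

$$F_\epsilon(t,u)=E\sum_RP_t(R)\bar\phi_R(u),$$

where $P_t(R)$ is the conditional probability of risk set $R$ at $t$, and $\bar\phi_R(u)$ is the mean contribution of the rounded interval. This contribution is zero if $|R|\le1$. At $\epsilon=0$ it is zero for every $R$, because $D$ is uniform given its size. For $R=\{i,j\}$, both rules give

$$\bar\phi_R(u)=(z_i-z_j)\frac{r_j(1-e^{-r_iu})-r_i(1-e^{-r_ju})}{r_i+r_j}.$$

Its $\epsilon$-derivative at zero is $-(z_i-z_j)^2u^2/4+O(u^3)$.

At $\epsilon=0$ we have $P_t(R)=e^{-|R|t}(1-e^{-t})^{s-|R|}$. Thus the coefficient of $e^{-2t}$ in $\partial_\epsilon f_2(0,t)$ is $-\binom s2v^\top\Sigma v/2\ne0$, and $\int_0^1|\partial_\epsilon f_2(0,t)|\,dt>0$. Repeat the proof of Theorem 1 with the Taylor expansion stopped at $u^2$, so that $2k$ is replaced by $3$. This gives a bias of at least a constant times $h$. $\square$

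## B Construction of the contrasts

We prove Lemma 1. Formula (5) covers $k=2$, so let $k\ge3$. We seek smooth coefficients $c_B(r)$, $B\subseteq\{1,\dots,k\}$, satisfying

$$\sum_Bc_B\,r_B^{\,j}=0,\qquad j=0,\dots,2k-2.\tag{B.1}$$

Given such coefficients, set $\rho_k(r;D)=\sum_{B\cap D=\emptyset}c_B$. Then

$$E\rho_k=\sum_Bc_Be^{-r_Bu}=O(u^{2k-1}).$$

Also $\rho_k(r;\emptyset)=0$ and $\rho_k(r;\{i\})=-w_i(c)$, where $w_i(c)=\sum_{B\ni i}c_B$. It remains to arrange

$$w(c)=(-1/r_1,\ 1/r_2,\ 0,\dots,0).\tag{B.2}$$

Equation (B.1) with $j=1$ says that $w(c)$ lies in $r^\perp$, as does the right side of (B.2). We will prove the following local statement.

> Near every point of $(0,\infty)^k$ there are $k-1$ smooth solutions of (B.1) whose vectors $w(c)$ are linearly independent at that point.

These vectors form a basis of $r^\perp$ nearby, so a smooth linear combination of the solutions satisfies (B.2). A smooth partition of unity then combines the local solutions into a global one, since convex combinations preserve (B.1) and (B.2).

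Fix a point $r$. There are two cases.

***Claim 4:*** *The local statement holds if $r$ has at least $2k-1$ distinct subset sums.*

*Proof.* The matrix of (B.1) has full row rank near $r$, by the Vandermonde determinant. Projection onto its kernel is therefore smooth, and every solution at $r$ extends smoothly. We need only show that the vectors $w(c)$ at $r$ span $r^\perp$.

If they do not, some $\zeta$ not proportional to $r$ satisfies $\zeta^\top w(c)=\sum_Bc_B\zeta_B=0$ for every solution. The vector $(\zeta_B)$ then lies in the row space of (B.1). So there is a polynomial $g$ of degree at most $2k-2$ with

$$g(r_B)=\zeta_B\qquad\text{for every }B.$$

Since $k\ge3$, we can choose $i$ so that the ratios $\zeta_j/r_j$, $j\ne i$, are not all equal. Let $\xi$ be their minimum. Split the indices other than $i$ into the set $I_1$ where this minimum is attained and the remaining set $I_2$.

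Choose a maximal chain of subsets of $I_1$ and one of $I_2$, and take all unions $B$ of one member of each chain. The pairs $(r_B,\zeta_B)$ are distinct: $\zeta_B-\xi r_B$ determines the member of the second chain, and $r_B$ then determines that of the first. Since $\zeta_B=g(r_B)$, the sums $r_B$ are themselves distinct. Their number is

$$(|I_1|+1)(|I_2|+1)\ge2(|I_1|+|I_2|)=2k-2.$$

The polynomial $g(t+r_i)-g(t)-\zeta_i$ vanishes at all of these sums and has degree at most $2k-3$. It is therefore zero, so $g$ has degree at most one. As $g(0)=0$, the vector $\zeta$ is proportional to $r$, a contradiction. $\square$

For the other case, relabel the coordinates so that $r_1\le\dots\le r_k$. This does not affect the local statement.

***Claim 5:*** *If $r$ has at most $2k-2$ distinct subset sums, then for each $j\ge2$ there is $A_j\subseteq\{1,\dots,j-1\}$ with $r_j=r_{A_j}$.*

*Proof.* Rescale so that $r_1=1$, and suppose that $j$ is the first index for which this fails. By induction, the subset sums of $r_1,\dots,r_{j-1}$ are exactly the integers $0,\dots,N$, for some $N\ge j-1$.

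Since $r_j$ is not among them, it is either a non-integer or greater than $N$. The first $j$ coordinates therefore have $2(N+1)\ge2j$ subset sums. Also $r_j>r_1$.

Each later coordinate $r_l$ adds at least two new sums, namely $r_1+\dots+r_l$ and $r_2+\dots+r_l$, which both exceed the previous total. This gives at least $2k$ sums, a contradiction. $\square$

***Claim 6:*** *Suppose that $r_j=r_A$ at the fixed point, with $j\notin A$. There is a smooth solution of (B.1) nearby whose vector $w(c)$ at that point is a nonzero multiple of $\mathbf 1_{\{j\}}-\mathbf 1_A$.*

*Proof.* Let $O$ be the complement of $A\cup\{j\}$, and put $a=|A|$ and $b=|O|$. Choose maximal chains $\emptyset=A^0\subset\dots\subset A^a=A$ and $\emptyset=O^0\subset\dots\subset O^b=O$. Let $\mathcal F$ consist of:

- the lower sets $A^l$, for $0\le l<a$;
- the pairs of sets $A\cup O^l$ and $\{j\}\cup O^l$, for $0\le l\le b$;
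- the upper sets $\{j\}\cup O\cup A^l$, for $1\le l\le a$.

There are $2a+2(b+1)=2k$ sets. At the fixed point, their sums increase in the listed order, with equality only within each pair.

At nearby points with $r_j\ne r_A$, define

$$c_B=\frac{r_j-r_A}{\prod_{B'\in\mathcal F\setminus\{B\}}(r_B-r_{B'})}\qquad(B\in\mathcal F),$$

and set the other coefficients to zero. This is a multiple of the divided difference on $2k$ nodes. It annihilates polynomials of degree at most $2k-2$, so (B.1) holds.

For a member of a pair, the only vanishing factor in the denominator is $\pm(r_j-r_A)$, and it cancels the numerator. Hence all coefficients extend smoothly to a full neighborhood, and (B.1) holds there by continuity.

At the fixed point, the lower and upper sets have coefficient zero, and

$$c_{\{j\}\cup O^l}=-c_{A\cup O^l}=:q_l\ne0.$$

In the denominator of $q_l$, the lower sets give positive factors, the other pairs give squares, and the $a$ upper sets give negative factors. Thus every $q_l$ has sign $(-1)^a$. Consequently

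$$w(c)=\Big(\sum_lq_l\Big)(\mathbf 1_{\{j\}}-\mathbf 1_A),\qquad\sum_lq_l\ne0.\qquad\square$$

The vectors $\mathbf 1_{\{j\}}-\mathbf 1_{A_j}$, $j=2,\dots,k$, form a triangular system and are linearly independent. Claims 5 and 6 therefore prove the local statement in the second case. This proves Lemma 1. $\square$

## C Convergence rate of the corrected SGD estimate

We prove Theorem 2. Take $h\le1$. Constants depend only on $s,L,\kappa$ and $\rho_k$. On $\mathcal B$, the risks lie in a fixed compact subset of $(0,\infty)$. Hence the summands of (4) and their derivatives are bounded, and $\|\psi_k\|\le G$ for a constant $G$.

**The mean update.** Fix a stratum and put $r_i^*=e^{x_i^\top\beta^*}$. Let $\varphi(\beta;R,D)$ be the summand of (4), taken to be zero if $|R|<k$ or $D=\emptyset$. Let $\bar\varphi(\beta;R,u)$ be its mean when members of $R$ fail independently with probabilities $1-e^{-r_i^*u}$. Define

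$$g(\beta;R)=\sum_{i\in R}r_i^*\varphi(\beta;R,\{i\})=1\{|R|\ge k\}\sum_{i\in R}r_i^*\{x_i-\bar x_R(\beta)\}.$$

Almost surely, ties between failures occur only at jumps of $\Lambda$. Writing $\Lambda^c$ for the continuous part, Condition 3 gives

$$\Psi(\beta)=E\int g(\beta;R_t)\,d\Lambda^c(t)+E\sum_{t:\Delta\Lambda(t)>0}\bar\varphi(\beta;R_t,\Delta\Lambda(t)).\tag{C.1}$$

With $\underline r=e^{-L^2}$, we also have

$$\int P(R_t\ne\emptyset)\,d\Lambda(t)\le s\int e^{-\underline r\Lambda(t-)}\,d\Lambda(t)\le se^{\underline rh}/\underline r\le C.\tag{C.2}$$

Now $g(\beta^*;R)=0$, and Lemma 1 gives $\|\bar\varphi(\beta^*;R,u)\|\le Cu^{2k-1}$. By (C.1) and (C.2),

$$\|\Psi(\beta^*)\|\le\eta:=Ch^{2k-2}.\tag{C.3}$$

**Strong monotonicity.** Expanding the failure probabilities gives $\nabla_\beta\bar\varphi=u\nabla_\beta g+O(u^2)$. Thus, uniformly on $\mathcal B$,

$$\nabla\Psi(\beta)=E\int\nabla_\beta g(\beta;R_t)\,d\Lambda(t)+O(h).$$

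Direct differentiation gives

$$-\nabla_\beta g(\beta;R)=1\{|R|\ge k\}\,\frac{r_R^*}{r_R^2}\sum_{\substack{i<j\\i,j\in R}}r_ir_j(x_i-x_j)(x_i-x_j)^\top\succeq0.$$

Replace $\tau$ by the first time at which $\Lambda\ge\kappa$, so that $\Lambda(\tau-)\le\kappa\le\Lambda(\tau)$. For $t\le\tau$, the conditional probability that all $s$ patients are at risk is bounded below by a positive constant. Condition 2 then gives $\mu>0$ such that, for small $h$,

$$y^\top\nabla\Psi(\beta)y\le-\mu\|y\|^2\qquad(\beta\in\mathcal B,\ y\in\mathbb R^p).$$

In particular, $\Psi$ has at most one zero in $\mathcal B$. Integrating along a segment and using (C.3),

$$(\beta-\beta^*)^\top\Psi(\beta)\le-\mu\|\beta-\beta^*\|^2+\eta\|\beta-\beta^*\|\le-\frac\mu2\|\beta-\beta^*\|^2+\frac{\eta^2}{2\mu}.\tag{C.4}$$

For small $h$ we have $\eta<\mu L$. Then $\Psi$ points inward on the sphere of radius $L$ about $\beta^*$, so Brouwer's theorem gives a zero inside. By (C.4), this zero is within $\eta/\mu$ of $\beta^*$. This proves part 1.

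**The iterates.** We use the standard projected-SGD recursion (for example, Nemirovski et al., 2009). Let $e_m=E\|\hat\beta(m)-\beta^*\|^2$ and $\gamma_m=\gamma/(m+1)$. Projection does not increase the distance to $\beta^*$. Independence of the strata and (C.4) give

$$e_m\le(1-\mu\gamma_m)e_{m-1}+\gamma_m\eta^2/\mu+\gamma_m^2G^2.$$

For $\gamma\ge\gamma_0=\max(1,2/\mu)$, it follows that

$$m(m+1)e_m\le(m-1)m\,e_{m-1}+m\gamma\eta^2/\mu+\gamma^2G^2.$$

Summing over $m\le n_s$ yields

$$e_{n_s}\le\frac{\gamma\eta^2}{2\mu}+\frac{\gamma^2G^2}{n_s+1}.$$

Together with (C.3), this proves part 2. $\square$

## D Proof of the minimax rate for matched sets

The upper bound in Theorem 3 is Theorem 2 with $k=s$ and $\gamma=\gamma_0$.

For the lower bound of order $1/n$, take $\Lambda_m(t)=t$. The data laws at $\beta^*=0$ and $\beta^*=n^{-1/2}$ have bounded Kullback–Leibler divergence, so Le Cam's two-point inequality applies.

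For the other term we use the standard method of matching moments. We construct two distributions of baselines that give exactly the same data law at different hazard ratios.

At hazard ratio $\theta$, the subset sums of the risks are $j$ and $j+\theta$, for $0\le j\le s-1$. Call these $\lambda_l(\theta)$, $l=1,\dots,2s$. Put $\theta'=1/2+\alpha$, where $0<\alpha\le1/4$. We seek a polynomial $q$ of degree at most $2s-1$ such that

$$\int_0^1e^{-\lambda_l(\theta')hv}\{1+q(v)\}\,dv=\int_0^1e^{-\lambda_l(1/2)hv}\,dv\qquad\text{for every }l.\tag{D.1}$$

Equivalently, $\int_0^1e^{-\lambda_l(\theta')hv}q(v)\,dv=d_l$, for numbers satisfying $|d_l|\le\alpha h$.

The exponents $\lambda_l(\theta')$ are at least $1/4$ apart. By Vandermonde inversion, there is an invertible matrix $(a_{jl})$, with entries bounded in terms of $s$, such that

$$\sum_la_{jl}e^{-\lambda_l(\theta')u}=u^j+O(u^{2s}),\qquad j=0,\dots,2s-1.$$

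Apply this matrix to the equations and divide row $j$ by $h^j$. We obtain

$$\int_0^1\{v^j+O(h)\}q(v)\,dv=h^{-j}\sum_la_{jl}d_l.$$

In the coefficients of $q$, the matrix on the left is the Hilbert matrix plus $O(h)$. It has a bounded inverse for small $h$. The right side is $O(\alpha h^{2-2s})$. Taking $\alpha=ch^{2s-2}$ with $c$ small therefore gives a solution with $|q|\le1$ on $[0,1]$. The equation with exponent zero gives $\int_0^1q=0$, so $1+q$ is a probability density.

In each stratum, independently draw a discrete baseline with i.i.d. jumps $hV_t$ at $t=1,2,\dots$. At hazard ratio $1/2$, take $V_t$ uniform on $[0,1]$. At hazard ratio $\theta'$, give $V_t$ density $1+q$. Both random baselines belong to $\mathcal L_h$ almost surely.

For nonnegative integers $t_1,\dots,t_s$,

$$P(T_i>t_i\text{ for all }i)=\prod_{t\ge1}E\exp\{-hV_t\,r_{B_t}\},\qquad B_t=\{i:t_i\ge t\}.$$

By (D.1), every factor is the same in the two models. The data laws are therefore identical for every sample size. The coefficients differ by $\log(1+2\alpha)\ge\alpha$, so every estimator has mean squared error at least $\alpha^2/4$ under one of the two mixtures. The supremum over nonrandom baselines is at least as large. This gives the term $h^{4s-4}$ and completes the proof. $\square$
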